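\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setcitestyle{authoryear,round}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bits}{\{0,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[2]{[#1]_{#2}}

\title{Heads Only Divide the Exponent of Feature Rank\\
in Nonnegative Kernel Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many heads does kernel attention need to compare two tokens?
One softmax head solves Min-IP over $m$-bit tokens, whereas one normalized
nonnegative kernel head is known to need exponential feature rank at length
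three.  We determine the tradeoff between heads and rank up to logarithmic
factors in the exponent.  In one layer with affine mixing, heads of ranks
$r_1,\ldots,r_H$ that have error below $1/2$ at any length $n\ge3$ satisfy
$\sum_h\log(1+r_h)=\Omega(m/\log^2m)$.  The number of heads, the values, and
the precision are unrestricted.  Conversely, for every $H\le m$, rank
$2^{\widetilde O(m/H)}$ suffices at length three, and at every fixed length
with position-dependent maps.  Polynomial rank therefore takes
$\widetilde\Theta(m)$ heads on three tokens.
The lower bound comes from a structure theorem: below this budget, for some
query and on some range of overlaps, the averaged output is nearly additive
in the two candidates.  As a result, for every Lipschitz function of the score
difference, such a layer has asymptotically no better worst-case error than
uniform attention.  The bound extends to polynomial readouts and to gated and
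delta-rule recurrences.  It fails if denominators may change sign: then
$O(\sqrt{m\log m})$ heads of rank $m+1$ suffice.
\end{abstract}

\section{Introduction}

An attention head selects among tokens by comparing their scores.  Kernel
attention replaces the exponential of the score by an inner product of $r$
features, which makes its cost linear in the sequence
length~\citep{katharopoulos2020,choromanski2021}.  Layers of this kind are
built from many heads of modest rank.  We ask whether many such heads can
together make the comparison that a single softmax head makes.

\citet{opazo2026} studied comparison through \emph{Min-IP}, in which each
token $x_i\in\bits^m$ must output
\[
 t_i(X)=\min_j\ip{x_i}{x_j}.
\]
That paper shows that rank one is enough for two tokens, that one nonnegative
head needs rank $2^{\Theta(m)}$ for three, and that a fixed number $H$ of
heads needs exponential rank at length $H+2$.  It leaves the length threshold
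for several heads open.  Its multihead exponent also decays like
$H^{-\Theta(H)}$, so the bound is empty beyond about $\log m/\log\log m$ heads.
These results leave room for a few heads of polynomial rank to handle
every short context.

We show that this does not happen, and we find what extra heads do achieve.
At length three, the least rank per head is
\[
 2^{(m/H)\,(\log m)^{\pm O(1)}}\qquad\text{for all }1\le H\le m.
\]
Thus $\sqrt m$ heads need rank $2^{m^{1/2+o(1)}}$, and polynomial rank becomes
possible only at nearly one head per input bit.

The two available proof methods do not reach this regime.  The
finite-difference argument of \citet{opazo2026} needs more candidates than
heads, and we have two candidates.  One could instead clear denominators and
bound the rank of the resulting fraction.  But a rational function of degree
$O(\log^2m)$ approximates the minimum of two
overlaps~\citep{newman1964}, so quasipolynomial rank is enough for a general
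fraction.  Our proof uses a property that Newman's fraction lacks.  A product
of attention denominators is a sum of products of \emph{nonnegative} functions
of single tokens.  After averaging, such a denominator is almost constant
near some point where the two overlaps are equal.  Near that point,
normalization cannot help the layer choose.

\paragraph{Contributions.}
\begin{itemize}
 \item A lower bound for any number of heads, with constructions that match
 it up to logarithmic factors in the exponent (Theorem~\ref{thm:law}).
 The transition from rank one to superpolynomial rank occurs at length three
 whenever $H=o(m/\log^3m)$.
 \item A local additivity theorem for low-rank layers
 (Theorem~\ref{thm:additive}).  It determines their asymptotic error on every
 Lipschitz function of the score difference (Theorem~\ref{thm:tasks}).
 \item Extensions to polynomial readouts and recurrent heads
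 (Theorem~\ref{thm:extensions}), and a separation between nonnegative and
 signed kernels (Theorem~\ref{thm:signed}).
\end{itemize}

\section{Task and architecture}
\label{sec:setup}

\subsection{Min-IP}

Fix an exact length $n$ and one queried position.  Call its token $x=y_0$,
and call the other tokens $y_1,\ldots,y_{n-1}$ the \emph{sources}.
The \emph{overlap} of $y$ is $\ip{x}{y}$.  No overlap exceeds $\ip{x}{x}$, so
the target is $\min_{j\ge1}\ip{x}{y_j}$.  A model \emph{solves} Min-IP at
length $n$ if its error at the queried position is below $1/2$ on every input
of that length.  The queried position may be the last one of a causal model.

\subsection{Multihead nonnegative kernel attention}

We use the model of \citet{opazo2026}.  Head $h$ has feature maps
$\phi_{Q,h},\phi_{K,h,j}:\bits^m\to\R^{r_h}$ and value maps
$v_{h,j}:\bits^m\to\R^{d_{v,h}}$, where $j$ is the position.  Its kernel
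\[
 \alpha_{h,j}(x,y)=\ip{\phi_{Q,h}(x)}{\phi_{K,h,j}(y)}
\]
is nonnegative, and $r_h$ is its \emph{feature rank}.  The layer predicts
\begin{equation}
 F_x=\beta(x)+\sum_{h=1}^Hw_h(x)^\top
 \frac{\sum_{j=0}^{n-1}\alpha_{h,j}(x,y_j)\,v_{h,j}(y_j)}
      {\sum_{j=0}^{n-1}\alpha_{h,j}(x,y_j)}.
 \label{eq:model}
\end{equation}
Denominators must be positive on all inputs.  The maps are otherwise
arbitrary, and real numbers are represented exactly.  With one-hot values,
the \emph{scalar value} $w_h(x)^\top v_{h,j}(y)$ can be any function of
$(x,y)$.  The model is \emph{position-independent} if no map depends on $j$.
All our lower bounds allow position dependence.

Logarithms are natural unless a base is shown.  All asymptotic statements
are for sufficiently large $m$.

\section{The head--rank law}
\label{sec:law}

\begin{theorem}[Heads divide the exponent]
\label{thm:law}
\leavevmode
\begin{enumerate}
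\item[(a)] There is an absolute constant $c>0$ such that, for all large $m$
and all $H\ge1$ and $n\ge3$, every model that solves Min-IP at length $n$
satisfies
\begin{equation}
 \sum_{h=1}^H\log(1+r_h)\ge\frac{c\,m}{\log^2m}.
 \label{eq:law}
\end{equation}
\item[(b)] For $1\le H\le m$, length three is solved by $H$
position-independent heads of rank $2^{O((m/H)\log m+\log^3m)}$.
It is solved exactly by $2m+1$ position-independent heads of rank $m+1$.
\item[(c)] For every fixed $n\ge3$ and $1\le H\le m$, length $n$ is solved by
$H$ position-dependent heads of rank $2^{O_n((m/H)\log^nm)}$.
\end{enumerate}
\end{theorem}

At polynomial rank, the least number of heads for three tokens is therefore
between $\Omega(m/\log^3m)$ and $2m+1$.  We first identify the property of
attention behind part~(a), and then describe the constructions.

\subsection{What remains after clearing denominators}

Let $V$ be a linear space of real functions of one token that contains the
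constants.  Call a function $F(y_1,\ldots,y_N)$ \emph{$V$-separable} if
$F=P/Q$, where
\begin{equation}
 Q=\sum_s\prod_{j=1}^NA_{s,j}(y_j)>0
 \quad\text{with }0\le A_{s,j}\in V,
 \qquad
 P=P^{(1)}+\cdots+P^{(N)}.
 \label{eq:separable}
\end{equation}
The sum over $s$ is finite, with no bound on its length.  Each $P^{(j)}$ must
lie in $V$ as a function of $y_j$ whenever its other arguments are fixed.
Its dependence on those other arguments is arbitrary.

With two sources, every $F_x$ in \eqref{eq:model} has this form.  Take for $Q$
the product of the head denominators, and let $V$ be spanned by products of
key features at one position, with at most one feature from each head.
Each term of the numerator involves the value of at most one source, so it
lies in $V$ as a function of the other source.  The space $V$ does not
depend on $x$, and $\dim V\le2\prod_h(1+r_h)$.

We state the structure theorem for words in $[q]^d$.  The \emph{level}
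$\ell_x(y)$ is the number of positions where $x$ and $y$ agree.  It equals the
overlap of their one-hot encodings.  Put
\[
 \Lambda_x(F)=\max_{y,y'}
 \frac{|F(y_1,\ldots,y_N)-F(y'_1,\ldots,y'_N)|}
      {1+\max_j|\ell_x(y_j)-\ell_x(y'_j)|}.
\]
This is $O(1)$ if $F$ is within a constant of a Lipschitz function of the
levels.  A \emph{level average} of $F$ is a function $\bar F$ on
$\{0,\ldots,d\}^N$ such that each $\bar F(a)$ is a convex combination of the
values of $F$ on tuples with levels $a_1,\ldots,a_N$.  Let $\Delta_j$ be the
forward difference in coordinate $j$.

\begin{theorem}[Local additivity]
\label{thm:additive}
For every $N\ge2$ there is an alphabet size $q$ such that the following holds
for every integer $w\ge0$ and every $\eta>0$, with some $c>0$ and all large $d$.
Let $V$ be a space of functions on $[q]^d$ that contains the constants and has
$\dim V\le2^{cd/\log^2d}$.  Then there is a word $x$ such that every
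$V$-separable $F$ has a level average $\bar F$ and an integer
$t\in[0,d-w-1]$ with
\[
 \bigl|\Delta_1\cdots\Delta_N\bar F(t+u_1,\ldots,t+u_N)\bigr|
 \le\eta\,\Lambda_x(F)
 \qquad\text{for all }u\in\{0,\ldots,w\}^N.
\]
\end{theorem}

For $N=2$, this says that $\bar F(a,b)$ is close to a sum $f(a)+g(b)$ on a
square along the diagonal.  The minimum has mixed difference one at
every diagonal point.  Repeating each bit four times makes this difference
larger than the permitted errors can cancel, which gives
Theorem~\ref{thm:law}(a) (Appendix~\ref{app:lower}).

\subsection{Why low-rank layers are locally additive}

The proof has three steps.  First, we reweight the tokens so that no function
in $V$ is concentrated on a tiny set.  The weights cancel in $P/Q$.  This step
removes the effect of arbitrarily large kernel entries.  For a suitable query,
the mean of each function in $V$ over a level is then extremely close to a
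polynomial in the level, of degree $k\approx\log\dim V$.

Second, the averaged denominator is now essentially
$\sum_s|p_{s,1}(a)|\,|p_{s,2}(b)|$ for polynomials $p_{s,j}$.  There is no
cancellation between these terms.  We choose $t$ to maximize a weighted version
of this sum along the diagonal $a=b$.  The maximum principle bounds the sum at
complex points above $t$, and that bound persists when the two factors are moved in
\emph{different} directions.  Within distance $\rho$ of $(t,t)$, the relative
change in the denominator is at most $e^{O(\rho k\log d/d)}-1$.

Third, we find a weight on levels that is close to a first difference and
annihilates polynomials of degree $k$.  Applied to every source, it nearly
annihilates $P$, whatever the values are.  Its tails decay like
$e^{-\Omega(\rho/\log d)}$.  This beats the variation of the denominator when
$k$ is a small multiple of $d/\log^2d$, so the weight nearly annihilates
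$\bar F$ too.  Appendix~\ref{app:additive} gives the full proof.

\subsection{How heads share a comparison}

For the upper bounds, divide the possible overlaps into windows of width $w$.
A kernel of degree $O(w)$ in the overlap has rank $m^{O(w)}$ and can
interpolate a steep exponential on one window.  This handles two candidates in
the same window.  If they lie in different windows, it is enough to know on
which side of the first window the second candidate falls.  The difference of
two nearly equal heads evaluates Newman's approximation to this step function.
Three heads per window give part~(b).  For more sources we use higher
differences and a dyadic partition of the overlaps
(Appendix~\ref{app:upper}).

\section{Other comparison tasks}
\label{sec:tasks}

The obstruction is not specific to the minimum.  Fix a Lipschitz function
$\Phi:\Z\to\R$ and consider the three-token target
$\Phi(\ip{x}{y_1}-\ip{x}{y_2})$.  Let
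\[
 e(\Phi)=\inf_{\mu,\nu\in\R}\ \sup_{s\in\Z}|\Phi(s)-\mu-\nu s|\in[0,\infty].
\]

\begin{theorem}[Low-rank heads are no better than averaging]
\label{thm:tasks}
If $\varepsilon>e(\Phi)$, one uniform head with position-dependent values
has error below $\varepsilon$ on every input.  If $0<\varepsilon<e(\Phi)$,
every model with error at most $\varepsilon$ on every input has
$\sum_h\log(1+r_h)=\Omega_{\Phi,\varepsilon}(m/\log^2m)$.
\end{theorem}

For example, $\Phi(s)=\one[s\le0]$ asks which candidate wins.  For fixed
$\tau>0$, $\Phi(s)=1/(1+e^{\tau s})$ is the weight that a softmax over the two
candidates gives to the first.  Both have $e(\Phi)=1/2$.  So
$o(m/\log^3m)$ heads of polynomial rank cannot approximate this softmax weight
with error $0.49$, although a constant has error $0.5$.
Appendix~\ref{app:tasks} contains the proof.

\section{Decoder degree, gates, and signs}
\label{sec:extensions}

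Theorem~\ref{thm:additive} applies to any architecture whose output is
separable.  A \emph{degree-$D$ readout} is a query-dependent polynomial of
total degree at most $D$ in the coordinates of all head outputs.
A \emph{recurrent head} of rank $r$ reads $(x_1,x_2,x_3)=(y_1,y_2,x)$, starts
from $S_0=0$ and $z_0=0$, and computes
\[
 S_j=G(x_j)S_{j-1}+\phi_K(x_j)v(x_j)^\top,\qquad
 z_j=G(x_j)z_{j-1}+\phi_K(x_j),
\]
where $G(x_j)$ is an $r\times r$ matrix.  An unnormalized head outputs
$S_3^\top\phi_Q(x)$, with no restriction on signs.  This includes the updates
of gated linear attention and DeltaNet~\citep{yang2024gla,yang2024delta}.
A normalized head divides this output by $z_3^\top\phi_Q(x)>0$, and in that
case we require $G,\phi_K,\phi_Q$ to be entrywise nonnegative.

\begin{theorem}[Extensions]
\label{thm:extensions}
Consider a layer with any number of heads that solves Min-IP at length $n$.
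\begin{enumerate}
\item[(a)] With a readout of fixed degree $D\ge1$ and $n\ge D+2$,
$\sum_h\log(1+r_h)=\Omega_D(m/\log^2m)$.
\item[(b)] With a readout of any degree $D\ge1$ and $n\ge3$,
\[
 D\sum_h\log\bigl(1+r_h(1+d_{v,h})\bigr)=\Omega(m/\log^2m).
\]
\item[(c)] With recurrent heads, affine mixing, and $n=3$,
$\sum_h\log(1+r_h)=\Omega(m/\log^2m)$.
\end{enumerate}
Parts (a) and (b) and Theorem~\ref{thm:law}(a) also hold for signed kernels
whose denominators are always positive.
\end{theorem}

\citet{opazo2026} solves length $D+1$ with one rank-one head, a degree-$D$
readout, and $2^m$ value coordinates.  By part~(a), $o(m/\log^3m)$ heads of
polynomial rank cannot handle even one more token.  By part~(b), for fixed
$D\ge2$ that value width is necessary up to logarithmic factors in the exponent.

The sign condition on denominators cannot be dropped.

\begin{theorem}[Sign changes break the law]
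\label{thm:signed}
Allow signed kernels, and require only that denominators be nonzero.  Then
$O(\sqrt{m\log m})$ position-dependent heads of rank $m+1$ with affine mixing
solve Min-IP at length three.
\end{theorem}

With that many nonnegative heads, some head needs rank
$2^{\Omega(\sqrt m/\log^{5/2}m)}$.  Appendices~\ref{app:lower}
and~\ref{app:signed} prove the two theorems.

\section{Related work}

The task, the architecture, and the question of the multihead length threshold
come from \citet{opazo2026}.  Table~\ref{tab:related} compares the bounds.

\begin{table}[ht]
\centering
\caption{Least feature rank per head for Min-IP with affine mixing.}
\label{tab:related}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Heads & Length & Rank\\
\midrule
\citet{opazo2026}, Thm.~1 & $1$ & $3$ & $2^{\Theta(m)}$\\
\citet{opazo2026}, Thm.~2 & fixed $H$ & $H+2$ & $2^{\Theta_H(m)}$\\
This work, lower bound & any $H$ & any $n\ge3$
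  & at least $2^{\Omega(m/(H\log^2m))}-1$\\
This work, upper bound & any $H\le m$ & $3$
  & at most $2^{O((m/H)\log m+\log^3m)}$\\
\bottomrule
\end{tabular}
\end{table}

\citet{amsel2025} trade the number of heads against the width of the
query and key projections for nearest-neighbor search.  That width bounds the
rank of the scores, whereas we bound the rank of the kernel.
\citet{hsu2026parity}, \citet{hsuxu2026}, and \citet{rajaraman2026} bound
head counts by clearing denominators and measuring degree in the input
positions.  Those degree bounds are at most the sequence length, so they are
constant on three tokens.  \citet{sui2026} study the rank needed to approximate
the normalized softmax matrix.  Our bounds constrain only the final output,
and different heads may cancel each other.

The first step of our proof adapts tools from communication complexity.
Lemma~\ref{lem:weight} is the isotropic position of \citet{forster2002}, in
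the subspace form used by \citet{diakonikolas2021}.  Approximating level means
by low-degree polynomials, as in Lemma~\ref{lem:means}, goes back to
\citet{razborov2003}.  \citet{sherstov2011} combined Forster's method with
approximation theory for symmetric predicates.  \citet{bun2026} combined it
with spherical averaging to show that intersections of two halfspaces with
large weights have exponential sign rank.  For majorities, which correspond to
our Boolean overlaps, that sign rank is only quasipolynomial~\citep{bun2021}.
Lemma~\ref{lem:difference} uses the product construction of \citet{ingham1934};
see also \citet{ivanov1990}.  The step that takes us beyond quasipolynomial
bounds is Lemma~\ref{lem:flat}, on sums of products without cancellation.

\section{Limitations and conclusion}

The upper and lower exponents differ by powers of $\log m$.  In particular,
for one head, or for fixed $H$ at length $H+2$, the exponent of
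\citet{opazo2026} is larger than ours by a factor of order $\log^2m$.
Our nonnegative constructions use $2^m$ value coordinates and delicate
cancellations.  They show that the lower bound is nearly optimal in this model,
and they are not practical designs.  We do not determine the tradeoff when the
length grows with $m$.

The lower bounds are for the worst-case input and for one layer.  They do not
cover a ReLU network or a further normalization after the heads.  Some
restriction of this kind is needed, since one ReLU computes the minimum of two
overlaps~\citep{opazo2026}.

Within one layer, the budget that governs comparison is the sum of the
logarithms of the head ranks.  A budget of about $m$ is needed to compare two
$m$-bit tokens, and it can be split evenly among any number of heads up to $m$.

\begin{thebibliography}{99}

\bibitem[Amsel et~al.(2025)]{amsel2025}
N.~Amsel, G.~Yehudai, and J.~Bruna.
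Quality over quantity in attention layers: When adding more heads hurts.
\emph{ICLR}, 2025.

\bibitem[Bun and Juvekar(2026)]{bun2026}
M.~Bun and M.~Juvekar.
$\mathsf{UPP}^{\mathsf{cc}}$ is not closed under intersection.
arXiv:2610.37634, 2026.

\bibitem[Bun et~al.(2021)]{bun2021}
M.~Bun, N.~S. Mande, and J.~Thaler.
Sign-rank can increase under intersection.
\emph{ACM Transactions on Computation Theory}, 2021. arXiv:1903.00544.

\bibitem[Choromanski et~al.(2021)]{choromanski2021}
K.~Choromanski et~al.
Rethinking attention with Performers. \emph{ICLR}, 2021.

\bibitem[Diakonikolas et~al.(2021)]{diakonikolas2021}
I.~Diakonikolas, D.~M. Kane, and C.~Tzamos.
Forster decomposition and learning halfspaces with noise.
\emph{NeurIPS}, 2021.

\bibitem[Forster(2002)]{forster2002}
J.~Forster.
A linear lower bound on the unbounded error probabilistic communication
complexity. \emph{Journal of Computer and System Sciences}, 65(4), 2002.

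\bibitem[Hsu(2026)]{hsu2026parity}
D.~Hsu.
Lower bounds for one-layer transformers that compute parity.
arXiv:2605.12171, 2026.

\bibitem[Hsu and Xu(2026)]{hsuxu2026}
D.~Hsu and M.~Xu.
Attention-based representations for multi-task computation.
arXiv:2608.04243, 2026.

\bibitem[Ingham(1934)]{ingham1934}
A.~E. Ingham.
A note on Fourier transforms.
\emph{Journal of the London Mathematical Society}, 9, 1934.

\bibitem[Ivanov and Totik(1990)]{ivanov1990}
K.~G. Ivanov and V.~Totik.
Fast decreasing polynomials. \emph{Constructive Approximation}, 6, 1990.

\bibitem[Katharopoulos et~al.(2020)]{katharopoulos2020}
A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret.
Transformers are RNNs: Fast autoregressive transformers with linear attention.
\emph{ICML}, 2020.

\bibitem[Newman(1964)]{newman1964}
D.~J. Newman.
Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11, 1964.

\bibitem[Opazo(2026)]{opazo2026}
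V.~Opazo.
Three tokens force exponential feature rank in nonnegative kernel attention.
arXiv:2608.11427, 2026.

\bibitem[Rajaraman et~al.(2026)]{rajaraman2026}
R.~Rajaraman, R.~Sundaram, and A.~Tesfaye.
The head complexity of Boolean functions in single-layer attention.
arXiv:2609.04046, 2026.

\bibitem[Razborov(2003)]{razborov2003}
A.~A. Razborov.
Quantum communication complexity of symmetric predicates.
\emph{Izvestiya: Mathematics}, 67(1), 2003.

\bibitem[Sherstov(2011)]{sherstov2011}
A.~A. Sherstov.
The unbounded-error communication complexity of symmetric functions.
\emph{Combinatorica}, 31(5), 2011.

\bibitem[Sui et~al.(2026)]{sui2026}
Y.~Sui, J.~Zhang, and Y.~Tang.
Intrinsic interaction geometry controls the low-rank complexity of softmax
attention. arXiv:2608.28150, 2026.

\bibitem[Yang et~al.(2024a)]{yang2024gla}
S.~Yang, B.~Wang, Y.~Shen, R.~Panda, and Y.~Kim.
Gated linear attention transformers with hardware-efficient training.
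\emph{ICML}, 2024.

\bibitem[Yang et~al.(2024b)]{yang2024delta}
S.~Yang, B.~Wang, Y.~Zhang, Y.~Shen, and Y.~Kim.
Parallelizing linear transformers with the delta rule over sequence length.
\emph{NeurIPS}, 2024.

\end{thebibliography}

\clearpage
\appendix

\section{Local additivity: complete proof}
\label{app:additive}

We prove four lemmas and then combine them.  Norms and inner products of
functions of a token refer to the uniform probability measure.  We use
Chebyshev's extremal inequality in the following form: a real polynomial of
degree at most $K$ that is bounded by one on $[-1,1]$ is bounded by $(2|X|)^K$
at every real $X$ with $|X|\ge1$.

\subsection{Reweighting the tokens}

\begin{lemma}
\label{lem:weight}
Let $V$ be an $R$-dimensional space of real functions on a finite set $\Omega$,
containing the constants.  There is $\omega:\Omega\to[0,\infty)$, not
identically zero, such that
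$\|\omega\varphi\|_\infty^2\le R\,\|\omega\varphi\|_2^2$ for all $\varphi\in V$.
\end{lemma}

\begin{proof}
Let $v_y\in\R^R$ list the values at $y$ of a basis of $V$.  It is nonzero
because $V$ contains the constants.  For a nonzero subspace $E$, put
$\Omega_E=\{y:v_y\in E\}$.  Among the subspaces maximizing $|\Omega_E|/\dim E$,
choose one of least dimension $s$.  Then $|\Omega_E|/s\ge|\Omega|/R$.
For uniform $y\in\Omega_E$ and every subspace $0\ne E'\subsetneq E$, we have
$\Pr[v_y\in E']<\dim E'/s$.

We claim that $f(A)=\E_{y\in\Omega_E}\log|Av_y|$ attains a minimum over the
linear maps $A:E\to E$ of determinant one.  This is clear if $s=1$.  Otherwise
take a sequence of such maps with $\|A\|\to\infty$.  The logarithms
$\lambda_1\ge\cdots\ge\lambda_s$ of the singular values sum to zero, and
$\lambda_1-\lambda_s\to\infty$.  Along a subsequence, the right singular
vectors converge to an orthonormal basis $e_1,\ldots,e_s$.  Let $i(y)$ be the
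first index with $\ip{v_y}{e_i}\ne0$.  Then
$\log|Av_y|\ge\lambda_{i(y)}-O(1)$ along the subsequence.  By the choice of
$E$, there is $\gamma>0$ with $\Pr[i(y)\le j]\ge j/s+\gamma$ for $1\le j<s$.  Hence
\[
 \E\lambda_{i(y)}
 =\lambda_s+\sum_{j<s}(\lambda_j-\lambda_{j+1})\Pr[i(y)\le j]
 \ge\gamma(\lambda_1-\lambda_s)\to\infty .
\]
So the sublevel sets of $f$ are compact, which proves the claim.

Let $A$ be a minimizer and $u_y=Av_y/|Av_y|$.  Differentiating
$f(e^{\epsilon B}A)$ at $\epsilon=0$ gives $\E\,u_y^\top Bu_y=0$ for every
traceless symmetric $B$.  Thus $\E\,u_yu_y^\top=I/s$.  Put
$\omega(y)=1/|Av_y|$ on $\Omega_E$ and $\omega=0$ elsewhere.  For
$\varphi\in V$ there is $g\in E$ with $\omega(y)\varphi(y)=\ip{g}{u_y}$ on
$\Omega_E$.  Therefore $\|\omega\varphi\|_\infty\le|g|$ and
$\|\omega\varphi\|_2^2=|g|^2|\Omega_E|/(s|\Omega|)\ge|g|^2/R$.
\end{proof}

\subsection{Level means are nearly polynomials}

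Given a word $x$, let $\av{\varphi}{a}$ be the mean of $\varphi(y)$ over the
words with $\ell_x(y)=a$.

\begin{lemma}
\label{lem:means}
Let $q\ge6$, and let $U$ be a space of real functions on $[q]^d$ of dimension
at most $R$.  There is a word $x$ such that, for every $\varphi\in U$ and
$k\ge1$, some real polynomial $p$ of degree at most $k$ satisfies
\[
 \bigl|\av{\varphi}{a}-p(a)\bigr|\le\sqrt R\,(3/q)^k\,\|\varphi\|_2
 \qquad\text{for all integers }0\le a\le2d/q.
\]
\end{lemma}

\begin{proof}
Identify $[q]$ with $\Z_q$.  Let $\varphi^{=j}$ be the part of the Fourier
expansion of $\varphi$ on characters that involve exactly $j$ coordinates.
These parts are real and mutually orthogonal.  For an orthonormal basis
$(\varphi_i)$ of $U$, the mean over $x$ of $\sum_{i,j}\varphi_i^{=j}(x)^2$ is
$\dim U$.  Fix an $x$ where this sum is at most $R$.  By Cauchy--Schwarz,
\begin{equation}
 \sum_j\varphi^{=j}(x)^2\le R\,\|\varphi\|_2^2\qquad(\varphi\in U).
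 \label{eq:good-query}
\end{equation}

A uniform word at level $a$ is $x+e$, where $e$ is uniform among the words with
exactly $a$ zeros.  Given the zero set of $e$, a character that involves the
coordinates $S$ has mean $\prod_{i\in S}\zeta_i$ at $e$.  Here $\zeta_i=1$ if
$e_i=0$, and $\zeta_i=-1/(q-1)$ otherwise.  Thus
\[
 \av{\varphi}{a}=\sum_j\varphi^{=j}(x)K_j(a),
 \qquad K_j(a)=\E\,\zeta_1\cdots\zeta_j .
\]
Each $\zeta_i$ is affine in $\one[e_i=0]$, and $l$ given coordinates all vanish
with probability $\binom al/\binom dl$.  So $K_j$ is a polynomial in $a$ of
degree at most $j$.  For $a\le2d/q$, Maclaurin's inequality gives
\[
 |K_j(a)|\le\E\,|\zeta_1\cdots\zeta_j|
 \le\Bigl(\frac ad+\frac{1-a/d}{q-1}\Bigr)^j\le(3/q)^j .
\]
Let $p$ be the sum of the terms with $j\le k$.  The claim follows from
Cauchy--Schwarz, \eqref{eq:good-query}, and
$\sum_{j>k}(3/q)^{2j}\le(3/q)^{2k}$.
\end{proof}

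\subsection{A flat point on the diagonal}

\begin{lemma}
\label{lem:flat}
There is an absolute constant $C_0\ge1$ with the following property.
Let $L\ge2$ and $N,k\ge1$.  Let $p_{s,j}$, for $j\in[N]$ and $s$ in a finite
nonempty set, be nonzero real polynomials of degree at most $k$.  Put
$\delta=C_0Nk\log L/L$.  There is a real $t_*\in[L/4,3L/4]$ such that
$M=\sum_s\prod_j|p_{s,j}(t_*)|$ satisfies
\begin{align}
 \Bigl|\sum_s\prod_j|p_{s,j}(a_j)|-M\Bigr|&\le(e^{\delta\rho}-1)M
 \qquad\text{if }\rho\ge1\text{ and }\max_j|a_j-t_*|\le\rho,
 \label{eq:flat-local}\\
 \sum_s\prod_j\max_{[0,L]}|p_{s,j}|&\le C_0^{Nk}M.
 \label{eq:flat-global}
\end{align}
\end{lemma}

\begin{proof}
Put $K=Nk$ and $\sigma=L/16$.  Factor
$p_s(z):=\prod_jp_{s,j}(z)=c_s\prod_\zeta(z-\zeta)$ over its at most $K$ roots.
Obtain $p_s^*$ by replacing each root in the upper half-plane by its conjugate.
Then $|p_s^*|=|p_s|$ on the real line.  Let $\mathcal M(z)=\sum_s|p_s^*(z)|$.

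\paragraph{Choosing the point.}
The function
\[
 \mathcal G(z)=\frac{\mathcal M(z)}{|z-L/2+i\sigma|^{2K}}
\]
is a sum of moduli of functions analytic near the closed upper half-plane.
It is therefore subharmonic there, and it tends to zero at infinity.  By the
maximum principle, its maximum over that half-plane is attained at a real point
$t_*$.  We have $M=\mathcal M(t_*)$.

Let $M_0>0$ be the maximum of $\mathcal M$ on $[L/2-\sigma,L/2+\sigma]$.
Then $\mathcal G(t_*)\ge M_0(2\sigma^2)^{-K}$.  Suppose that
$X=|t_*-L/2|/\sigma\ge1$.  Choose signs so that $\sum_s\pm p_s(t_*)=M$.
Chebyshev's inequality for this signed sum gives $M\le(2X)^KM_0$, and hence
$\mathcal G(t_*)\le M_0(2/(X\sigma^2))^K$.  The two bounds force $X\le4$.
Thus $t_*\in[L/4,3L/4]$.

Since $|t_*-L/2+i(\sigma+y)|\le(1+y/\sigma)|t_*-L/2+i\sigma|$, maximality also gives
\begin{equation}
 \mathcal M(t_*+iy)\le M(1+y/\sigma)^{2K}\qquad(y\ge0).
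 \label{eq:vertical}
\end{equation}

\paragraph{Moving the linear factors independently.}
For $\rho>0$ define
\[
 M^+(\rho)=\sum_s|c_s|\prod_\zeta\bigl(|t_*-\zeta|+\rho\bigr),
\]
where $\zeta$ runs over the roots of $p_s$.  Let $Y$ be the absolute value of a
standard Cauchy variable.  The Poisson formula for $\log|B+z|$ in the right
half-plane gives
\[
 \log(B+\rho)=\E\log\sqrt{B^2+\rho^2Y^2}\qquad(B\ge0).
\]
If $\zeta^*$ is the root of $p_s^*$ corresponding to $\zeta$, then
$\operatorname{Im}\zeta^*\le0$.  So
$|t_*+iy-\zeta^*|^2\ge|t_*-\zeta|^2+y^2$ for $y\ge0$.  The $s$th term of
$M^+(\rho)$ is therefore at most $\exp\E\log X_s$, where
$X_s=|p_s^*(t_*+i\rho Y)|$.

By Jensen's inequality,
$\exp\E\log(X_s/\sum_{s'}X_{s'})\le\E(X_s/\sum_{s'}X_{s'})$, and the right
sides sum to one.  Together with \eqref{eq:vertical}, this yields
\begin{equation}
 M^+(\rho)\le\exp\E\log\mathcal M(t_*+i\rho Y)
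 \le M\exp\bigl(2K\,\E\log(1+\rho Y/\sigma)\bigr).
 \label{eq:majorant}
\end{equation}

\paragraph{The two estimates.}
The left side of \eqref{eq:flat-global} is at most $M^+(L)$, and
$\E\log(1+16Y)$ is an absolute constant.  This proves \eqref{eq:flat-global}.

For \eqref{eq:flat-local}, write each linear factor of $p_{s,j}(a_j)$ as
$(t_*-\zeta)+(a_j-t_*)$ and expand the product.  This bounds the left side by
$M^+(\rho)-M$.  Splitting the expectation at $Y=\sigma$ shows that
$\E\log(1+Y/\sigma)=O(\log L/L)$.  For $\rho\ge1$ we have
$\log(1+\rho Y/\sigma)\le\rho\log(1+Y/\sigma)$.  So \eqref{eq:majorant} gives
$M^+(\rho)\le e^{\delta\rho}M$ when $C_0$ is large enough.
\end{proof}

\subsection{A first difference that annihilates polynomials}

\begin{lemma}
\label{lem:difference}
There are absolute constants $C_1,c_1>0$ such that, for all integers $T,b\ge2$,
some $\psi:\Z\to\R$ supported on $\{1\}\cup\{jT:|j|\le b\}$ satisfies
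\[
 \psi(1)=1,\qquad
 |\psi(jT)|\le\frac{C_1}{T|j|^5}\,e^{-c_1|j|/\log b}\quad(j\ne0),
\]
and $\sum_v\psi(v)p(v)=0$ for every polynomial $p$ of degree at most $b$.
\end{lemma}

\begin{proof}
For $\lambda>0$, let $\nu$ be the least odd integer with $\nu\ge\lambda$, and put
$S_\lambda(z)=\sin(\nu\arcsin z)/(\nu z)$.  This is a polynomial of degree
$\nu-1\le2\lambda$.  It has $S_\lambda(0)=1$ and
$|S_\lambda(z)|\le\min\{1,1/(\lambda|z|)\}$ on $[-1,1]$.
With $h=\sum_{i\le b}1/i$, define
\[
 W(z)=S_{b/16}\Bigl(\frac z{2b}\Bigr)^4\,
      \prod_{i=1}^bS_{b/(4ih)}\Bigl(\frac z{2b}\Bigr).
\]
Then $\deg W\le b$ and $W(0)=1$.  For $0<|z|\le2b$, the $i$th factor of the
product has modulus at most $\min\{1,8ih/|z|\}$.  This is at most $1/e$ when
$i\le|z|/(8eh)$.  Hence
\begin{equation}
 |W(z)|\le(32/|z|)^4\,e^{1-|z|/(8eh)}.
 \label{eq:damping}
\end{equation}

Let $\mathcal L_j$ be the Lagrange basis for the nodes $-b,\ldots,b$.
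For $j\ne0$,
\[
 |\mathcal L_j(1/T)|
 =\frac{T^{-1}\prod_{i=1}^b(i^2-T^{-2})}{|j-1/T|\,(b+j)!\,(b-j)!}
 \le\frac2{T|j|}.
\]
If $\deg p\le b$, then $p(Tz)W(z-1/T)$ has degree at most $2b$.  Interpolating
it and evaluating at $z=1/T$ gives
$p(1)=\sum_j\mathcal L_j(1/T)\,W(j-1/T)\,p(jT)$.
Put $\psi(1)=1$ and $\psi(jT)=-\mathcal L_j(1/T)W(j-1/T)$.  The decay bound
follows from \eqref{eq:damping}, $|j-1/T|\ge|j|/2$, and $h\le3\log b$.
\end{proof}

Let $\psi_0$ be the first difference: $\psi_0(1)=1$, $\psi_0(0)=-1$, and
$\psi_0=0$ elsewhere.  Since $\psi$ sums to zero, the lemma gives
\begin{equation}
 \sum_v|\psi(v)-\psi_0(v)|=O(1/T),\qquad
 \sum_v|\psi(v)|(1+|v|)=O(1),
 \label{eq:psi-norms}
\end{equation}
with absolute constants.

\subsection{Combining the lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Choose $q=q(N)$ so that $\theta=3/q$ satisfies $2\theta(8C_0)^N\le1/4$.
Let $T\ge2$ be an integer depending on $N$ and $\eta$, to be fixed at the end.
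Take $c=c_1/(2C_0NqT)$.  With $R=\dim V$, put
\[
 L=\lfloor2d/q\rfloor,\quad
 k=\lceil\log_2(dR)\rceil,\quad
 b=\lfloor L/(8T)\rfloor,\quad
 \epsilon=\sqrt R\,\theta^k,\quad
 \delta=C_0Nk\log L/L .
\]
For large $d$ we have
\begin{equation}
 k\le\frac{2cd}{\log^2d}\le b,\qquad
 \delta\le\frac{c_1}{T\log d},\qquad
 e^{-d/(3q)}\le\frac1{2R}.
 \label{eq:parameters}
\end{equation}
Since $2^k\ge dR$ and $8^k\ge4R$, the choice of $q$ also gives
\begin{equation}
 \epsilon\le\frac1{4R},\qquad
 \epsilon\,(4R)^NC_0^{Nk}\le4^{-k}\le d^{-2}.
 \label{eq:small-error}
\end{equation}
Take $\omega$ from Lemma~\ref{lem:weight}, put $U=\omega V$, and take $x$ from
Lemma~\ref{lem:means} for $U$.

Let $F=P/Q$ be $V$-separable.  If $F$ is constant, the claim is trivial.
Otherwise rescale $F$ so that $\Lambda_x(F)=1$.  Multiply $P$ and $Q$ by
$\prod_j\omega(y_j)$, keeping their names.  Now $P=QF$, and $P,Q$ have the form
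\eqref{eq:separable} with $U$ in place of $V$, except that $Q$ may vanish at
some tuples.  It does not vanish identically.  Discard the terms of $Q$ that
have an identically zero factor, and put
\[
 Z=\sum_s\prod_j\|A_{s,j}\|_\infty\ge\|Q\|_\infty .
\]

\paragraph{The level average.}
The mean of $Q$ over tuples with levels $a=(a_1,\ldots,a_N)$ is
$\bar Q(a)=\sum_s\prod_j\av{A_{s,j}}{a_j}$.  Define $\bar F(a)$ as the
$Q$-weighted mean of $F$ over these tuples, or as the uniform mean if
$\bar Q(a)=0$.  In both cases the mean of $P$ over them is $\bar Q(a)\bar F(a)$.
Like every level average, $\bar F$ satisfies
\begin{equation}
 |\bar F(a)-\bar F(a')|\le1+\|a-a'\|_\infty .
 \label{eq:lipschitz}
\end{equation}

\paragraph{The denominator is locally flat.}
Let $A=A_{s,j}$, and let $p_{s,j}$ be its polynomial from
Lemma~\ref{lem:means}.  The approximation error on $\{0,\ldots,L\}$ is at most
$\epsilon\|A\|_\infty$.  Because $A\ge0$, Lemma~\ref{lem:weight} gives
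$\|A\|_\infty^2\le R\|A\|_\infty\E A$, so $\E A\ge\|A\|_\infty/R$.
By the Chernoff bound, a uniform word has level above $L$ with probability at
most $e^{-d/(3q)}\le1/(2R)$.  Hence $\av Aa\ge\|A\|_\infty/(2R)$ for some
$a\le L$, and
\[
 \max_{[0,L]}|p_{s,j}|\ge\frac{\|A_{s,j}\|_\infty}{4R}>0 .
\]
Apply Lemma~\ref{lem:flat} to these polynomials.  Equations
\eqref{eq:flat-global} and \eqref{eq:small-error} give $M>0$ and
\begin{equation}
 \epsilon Z\le M/d^2 .
 \label{eq:negligible}
\end{equation}
Put $t=\lfloor t_*\rfloor$ and $\rho(a)=1+\max_j|a_j-t|$.  Level means of
$A_{s,j}$ are nonnegative, so $|p_{s,j}|$ approximates them at least as well as
$p_{s,j}$ does.  For $a\in\{0,\ldots,L\}^N$, it follows that $\bar Q(a)$ is
within $O_N(\epsilon Z)$ of $\sum_s\prod_j|p_{s,j}(a_j)|$.  By
\eqref{eq:flat-local} and \eqref{eq:negligible},
\begin{equation}
 \bigl|\bar Q(a)/M-1\bigr|\le\delta\rho(a)\,e^{\delta\rho(a)}+O_N(d^{-2}).
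 \label{eq:q-flat}
\end{equation}

Subtracting a constant $\beta$ from $F$ replaces $P$ by $P-\beta Q$, which has
the same form.  So assume $\bar F(t,\ldots,t)=0$.  Then
$|\bar F(a)|\le\rho(a)$, $\|F\|_\infty\le d+1$, and $\|P\|_\infty\le(d+1)Z$.

\paragraph{The numerator is nearly annihilated.}
Fix $u\in\{0,\ldots,w\}^N$.  Take $\psi$ from Lemma~\ref{lem:difference}, and
put $\psi_j(a)=\psi(a-t-u_j)$ for $j\in[N]$.  For large $d$, these weights are
supported in $[0,L]$.  Let $\pi(a)>0$ be the probability that a uniform word
has level $a$, and put
\[
 \Psi_j(y)=\psi_j(\ell_x(y))/\pi(\ell_x(y)).
\]
Then $\|\Psi_j\|_1=O(1)$ by \eqref{eq:psi-norms}.  Since $\psi_j$ annihilates
polynomials of degree at most $k\le b$, Lemma~\ref{lem:means} gives
\[
 |\E\,\Psi_j\varphi|=\Bigl|\sum_a\psi_j(a)\av\varphi a\Bigr|
 =O(\epsilon)\|\varphi\|_2\qquad(\varphi\in U).
\]
The orthogonal projection $e_j$ of $\Psi_j$ onto $U$ therefore has
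$\|e_j\|_1\le\|e_j\|_2=O(\epsilon)$.

The function $\Psi_j-e_j$ is orthogonal to $U$.  Averaging $P^{(j)}$ over $y_j$
first, for each $j$, shows that
$\E\bigl[P\prod_j(\Psi_j-e_j)(y_j)\bigr]=0$ for independent uniform
$y_1,\ldots,y_N$.  Expanding the product and using \eqref{eq:negligible},
\[
 \Bigl|\sum_a\bar Q(a)\bar F(a)\prod_j\psi_j(a_j)\Bigr|
 =\Bigl|\E\Bigl[P\prod_j\Psi_j(y_j)\Bigr]\Bigr|
 =O_N(\epsilon)\|P\|_\infty=O_N(M/d).
\]
Divide by $M$ and apply \eqref{eq:q-flat}.  This gives
\[
 \Bigl|\sum_a\bar F(a)\prod_j\psi_j(a_j)\Bigr|
 \le O_N(1/d)+\bigl(\delta+O_N(d^{-2})\bigr)
   \sum_a\rho(a)^2e^{\delta\rho(a)}\prod_j|\psi_j(a_j)| .
\]
The last sum is at most
\[
 (1+w)^2e^{\delta(1+w)}
 \Bigl(\sum_v|\psi(v)|(1+|v|)^2e^{\delta|v|}\Bigr)^N=O_{N,T,w}(1),
\]
because $\delta T\le c_1/\log b$ by \eqref{eq:parameters}.  Therefore
\begin{equation}
 \Bigl|\sum_a\bar F(a)\prod_j\psi(a_j-t-u_j)\Bigr|=O_{N,T,w}(1/\log d).
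 \label{eq:annihilated}
\end{equation}

\paragraph{Passing to first differences.}
Replace $\psi$ by $\psi_0$ in \eqref{eq:annihilated}, one coordinate at a time.
Each change applies the weight $\psi-\psi_0$ in one coordinate, and $\psi$ or
$\psi_0$ in each of the others.  Since $N\ge2$, there is at least one other
coordinate.  Its weight sums to zero, so by \eqref{eq:lipschitz} and
\eqref{eq:psi-norms}, summing over it leaves a function bounded by an absolute
constant.  Summing over the remaining coordinates bounds the change by
$O_N(1/T)$.  Thus
\[
 \bigl|\Delta_1\cdots\Delta_N\bar F(t+u_1,\ldots,t+u_N)\bigr|
 \le O_N(1/T)+O_{N,T,w}(1/\log d).
\]
Choose $T$ so that the first term is at most $\eta/2$.  The second is at most
$\eta/2$ for large $d$.
\end{proof}

\section{Lower bounds for attention: complete proofs}

\subsection{Min-IP}
\label{app:lower}

\begin{lemma}
\label{lem:min}
Fix $N\ge2$.  Let $V$ be a space of functions on $\bits^m$ containing the
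constants.  Suppose that for every $x$ there is a $V$-separable $F_x$ within
$1/2$ of $\min_{j\in[N]}\ip{x}{y_j}$ on all inputs.  Then
$\log\dim V=\Omega_N(m/\log^2m)$.
\end{lemma}

\begin{proof}
Take $q$ from Theorem~\ref{thm:additive}, and put $\kappa=2^N$ and
$d=\lfloor m/(\kappa q)\rfloor$.  Encode a word of $[q]^d$ by writing each letter
in one-hot form, repeating every bit $\kappa$ times, and padding with zeros.
The overlap of two encodings is $\kappa\,\ell_x(y)$.  Restriction to encoded
words preserves separability and does not increase $\dim V$.
Correctness gives $\Lambda_x(F_x)\le\kappa$.

Every level average of $F_x$ is within $1/2$ of $\kappa\min_ja_j$.
On $\{0,1\}^N$ the minimum is the product of the coordinates, so its $N$-fold
mixed difference is one.  Hence
\[
 \Delta_1\cdots\Delta_N\bar F_x(t,\ldots,t)\ge\kappa-2^{N-1}=\kappa/2
 \qquad\text{for all }x\text{ and }t.
\]
Theorem~\ref{thm:additive} with $w=0$ and $\eta=1/4$ now forces
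$\dim V>2^{cd/\log^2d}$.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:law}(a) and~\ref{thm:extensions}]
We let $N$ sources vary and set all other sources equal to $x$.  The fixed
tokens add only functions of $x$ to each numerator and denominator.

\paragraph{Arbitrary values.}
Let the readout have degree at most $D$, and take $N=D+1$.  The case $D=1$ is
Theorem~\ref{thm:law}(a).  Let $W_{h,j}$ be the span of the constants and the
coordinates of $\phi_{K,h,j}$.  Let $V_j$ be spanned by the products that have
$D$ factors from $W_{h,j}$ for each $h$.  Then $V=V_1+\cdots+V_N$ does not
depend on $x$, and
\begin{equation}
 \dim V\le\sum_{j=1}^N\prod_h(\dim W_{h,j})^D\le N\prod_h(1+r_h)^D .
 \label{eq:dimension}
\end{equation}

Fix $x$.  The denominator $Q_h$ of head $h$ is a nonnegative constant plus
nonnegative functions $\alpha_{h,j}(x,\cdot)\in W_{h,j}$ of the individual
sources.  Expanding $Q=\prod_hQ_h^D$ gives the form in \eqref{eq:separable}.
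Multiplied by $Q$, each readout monomial becomes a product with $D$ factors
from each head.  At most $D$ factors in total are coordinates of numerators,
and the others are denominators.  Expand this product over positions.  Each
resulting term contains values from at most $D<N$ varying sources.  For a
source $j$ whose value is absent, the term lies in $V_j$ as a function of
$y_j$.  So $F_x$ is $V$-separable.  Lemma~\ref{lem:min} and
\eqref{eq:dimension} prove Theorems~\ref{thm:law}(a)
and~\ref{thm:extensions}(a).

\paragraph{Counting value coordinates.}
For part~(b), take $N=2$.  Add to $W_{h,j}$ every product of a key coordinate
and a value coordinate, so that $\dim W_{h,j}\le1+r_h(1+d_{v,h})$.  Every term
of $QF_x$ now lies in $V_1$ as a function of $y_1$.  Apply
Lemma~\ref{lem:min} and the first inequality in \eqref{eq:dimension}.

\paragraph{Recurrent heads.}
For part~(c), put $g=G(x)^\top\phi_Q(x)$ for a given head.  Its weights on
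$v(y_1)$, $v(y_2)$, and $v(x)$ are
\[
 g^\top G(y_2)\phi_K(y_1),\qquad g^\top\phi_K(y_2),\qquad
 \phi_Q(x)^\top\phi_K(x).
\]
Let $W_h$ be spanned by the constants and the entries of this head's $\phi_K$
and $G$.  Then $\dim W_h\le(1+r_h)^2$.  Each weight is a sum of products
$A(y_1)B(y_2)$ with $A,B\in W_h$.  For a normalized head these factors are
nonnegative, and $Q_h$ is the sum of the three weights.  For an unnormalized
head, put $Q_h=1$.  The first argument applies with $D=1$, $N=2$, and
$W_{h,j}=W_h$.

\paragraph{Signed kernels with positive denominators.}
For fixed $x$, write
\[
 Q_h=\min_{y_1,\ldots,y_N}Q_h
 +\sum_{j=1}^N\Bigl(\alpha_{h,j}(x,y_j)-\min_y\alpha_{h,j}(x,y)\Bigr).
\]
The constant is positive, and the $j$th summand is a nonnegative member of
$W_{h,j}$.  This is the only property of the kernel's sign used above.
\end{proof}

\subsection{Functions of the score difference}
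\label{app:tasks}

\begin{proof}[Proof of Theorem~\ref{thm:tasks}]
A uniform head with values $0,y_1,-y_2$ at the three positions outputs
$(y_1-y_2)/3$.  An affine readout turns this into any affine function of
$\ip{x}{y_1}-\ip{x}{y_2}$, which proves the upper bound.

Let $\varepsilon<e(\Phi)$.  The strips
$\{(\mu,\nu):|\Phi(s)-\mu-\nu s|\le\varepsilon\}$, $s\in\Z$, have no common
point, and any two have compact intersection.  By compactness and Helly's
theorem, three of them, indexed by $s_1,s_2,s_3$, have no common point.
By $\ell_\infty$--$\ell_1$ duality there are $\gamma_1,\gamma_2,\gamma_3$ with
\[
 \sum_i\gamma_i=\sum_i\gamma_is_i=0,\qquad
 \sum_i|\gamma_i|=1,\qquad
 g:=\sum_i\gamma_i\Phi(s_i)-\varepsilon>0 .
\]
Put $\sigma=\max_i|s_i|$ and $w=J+2\sigma$.  The integer $J$ and the
tolerance $\eta$ will depend only on $\Phi$ and $\varepsilon$.

Restrict a model with error at most $\varepsilon$ to padded one-hot encodings
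of $[q]^d$, where $d=\lfloor m/q\rfloor$.  As in Appendix~\ref{app:lower}, all
$F_x$ are $V$-separable with $\dim V\le2\prod_h(1+r_h)$.  Also
$\Lambda_x(F_x)\le B:=2\operatorname{Lip}(\Phi)+2\varepsilon$.
Suppose that $\dim V$ is small enough for Theorem~\ref{thm:additive} to apply
with $N=2$ and these $w,\eta$.  Write $f(u,v)=\bar F_x(t+u,t+v)$.
Summing mixed differences gives
\[
 |f(u,v)-f(u,0)-f(0,v)+f(0,0)|\le w^2\eta B\qquad(0\le u,v\le w).
\]
For $\sigma<v\le\sigma+J$, correctness gives $\sum_i\gamma_if(v+s_i,v)\ge g$.
Since the $\gamma_i$ sum to zero,
\[
 \sum_i\gamma_if(v+s_i,0)\ge g-w^2\eta B .
\]
The Laurent polynomial $\sum_i\gamma_iz^{s_i}$ is divisible by $(z-1)^2$.
So the left side is a fixed combination of second differences of $f(\cdot,0)$.
Its sum over the $J$ values of $v$ telescopes to a fixed combination of first
differences, each of size at most $2B$.  Thus $J(g-w^2\eta B)\le C$, where $C$
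depends only on $\Phi$ and $\varepsilon$.  This is impossible if we choose
$J>2C/g$ and then $\eta=g/(2w^2B)$.
\end{proof}

\section{Constructions: complete proofs}
\label{app:upper}

The nonnegative kernels below have the form $g(\ip{x}{y})$, where $g$ is a
polynomial of degree at most $k$ that is positive on all possible overlaps.
Expanding in monomials gives
\[
 g(\ip{x}{y})=\sum_{|S|\le k}c_{|S|}\prod_{i\in S}x_i\prod_{i\in S}y_i ,
\]
so the rank is at most $(m+1)^k$.  If $g$ depends on the query, put the
coefficients in the query features.  If it depends on the position, put them in
the key features.  There are finitely many inputs, so each limit below can be
approximated on all inputs by fixed parameters.  For a set $I$ of integers,
write $Z_I(a)=\prod_{i\in I}(a-i)$.  When too few heads are available for a
construction, we use the one-head solution of rank $2^m$ from \citet{opazo2026},
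which exists at every length.

\subsection{Three tokens without positions}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
Rank $2^m$ covers $H\le2$, so let $H\ge3$ and
$w=\lceil m/\lfloor H/3\rfloor\rceil$.  Fix $x$, put $\ell=\ip{x}{x}$, and let
$a,b$ be the source overlaps.  Partition $\{0,\ldots,\ell-1\}$ into at most
$H/3$ intervals $I$ of at most $w$ integers.  For each, put $J=I\cup\{\ell\}$
and $f_I(a)=(a-\ell)\one[a\in I]$.  Then
\begin{equation}
 \min(a,b)-\ell=\sum_I\Bigl((\min(a,b)-\ell)\one[a,b\in J]
 +f_I(a)\one[\max I<b<\ell]+f_I(b)\one[\max I<a<\ell]\Bigr).
 \label{eq:windows}
\end{equation}
The readout bias supplies $\ell$.  We use three heads for each $I$.

\paragraph{Both candidates in the window.}
Let the polynomial $e$ interpolate $\lambda^{\ell-a}$ on $J$.  Use the kernel
$e^2+KZ_J^2$ and the scalar value $f_I$.  If $a,b\in J$, the output does not
depend on $K$, and it tends to $\min(a,b)-\ell$ as $\lambda\to\infty$.
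Otherwise, for fixed $\lambda$, the output tends to zero as $K\to\infty$,
because $f_I$ vanishes outside $J$.

\paragraph{One candidate in the window.}
\citet{newman1964} gives, for every large $\nu$, a rational function of degree
$O(\nu)$ within $3e^{-\sqrt\nu}$ of $|z|$ on $[-1,1]$.  Divide it by $z$ and
substitute $z=(b-\max I-\frac12)/(m+1)$.  After an affine change and squaring the
denominator, we get polynomials $p_1,p_2$ of degree $O(\log^2m)$ with
\[
 p_2(b)>0,\qquad
 \Bigl|\frac{p_1(b)}{p_2(b)}-\one[b>\max I]\Bigr|\le\frac1{8m}
 \qquad(b=0,\ldots,m).
\]
Put $g=Z_J^2p_2$ and $u=Z_J^4p_1p_2$.  For $\xi>0$ and small $\epsilon$, the
kernel $\xi+g+\epsilon u$ is positive, and it equals $\xi$ on $J$.  With scalar
value $f_I/\xi$, this head outputs
\[
 O_\epsilon=\frac{f_I(a)+f_I(b)}{3\xi+g(a)+g(b)+\epsilon(u(a)+u(b))}.
\]
Two heads compute $(O_0-O_\epsilon)/\epsilon$.  As $\epsilon\to0$, this tends to
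\[
 \frac{(f_I(a)+f_I(b))(u(a)+u(b))}{(3\xi+g(a)+g(b))^2}.
\]
The limit is zero if both overlaps lie in $J$ or neither does.  If $a\in J$ and
$b\notin J$, it tends to $f_I(a)p_1(b)/p_2(b)$ as $\xi\to0$.  The remaining case
is symmetric.

On any input, at most two of these terms are nonzero, and each has error at
most $1/8$.  So the limiting error in \eqref{eq:windows} is at most $1/4$.
All kernels have degree $O(w+\log^2m)$, which gives the stated rank.

\paragraph{Linear rank with $2m+1$ heads.}
Give head $h\in[2m+1]$ the kernel $h+\ip{x}{y}$.  Its denominator is
$3h+\ell+s$, where $s=a+b\in\{0,\ldots,2m\}$.  Put
\[
 \Gamma(i,s)=-\tfrac12|i-s/2|+\tfrac16\bigl(s+|\ell-s/2|\bigr).
\]
Then $\Gamma(\ell,s)+\Gamma(a,s)+\Gamma(b,s)=\frac12(s-|a-b|)=\min(a,b)$.
The Cauchy matrix $(1/(3h+\ell+s))_{h,s}$ is invertible.  So for each overlap
$i$ there are numbers $f_h(i)$ with
$\sum_hf_h(i)/(3h+\ell+s)=\Gamma(i,s)$ for all $s$.  In head $h$, give a token
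of overlap $i$ the scalar value $f_h(i)/(h+i)$.  The heads then sum to $\min(a,b)$.
\end{proof}

\subsection{Every fixed length}
\label{app:fixed-length}

\begin{proof}[Proof of Theorem~\ref{thm:law}(c)]
Let $N=n-1$, let $a_j=\ip{x}{y_j}$, and give the self token weight zero.
Put $\eta=m^{-2}$.  Partition $\{0,\ldots,m\}$ into $\lceil(m+1)/w\rceil$
intervals $I$ of at most $w$ integers.  Ordering pairs lexicographically,
\begin{equation}
 \min_ja_j=\sum_j\sum_Ia_j\one[a_j\in I]\prod_{l\ne j}\one[(a_l,l)>(a_j,j)].
 \label{eq:argmin}
\end{equation}
Fix $j$ and $I$, assume $a_j\in I$, and put $t=\max I$.

\paragraph{Splitting each factor.}
By Hoeffding's inequality, a Bernstein polynomial of a step function gives a
polynomial $S$ of degree $k_0=O(\log m)$ such that
\[
 S([-16,16])\subseteq[0,1],\qquad
 S\le\eta\text{ on }[-16,\tfrac12],\qquad
 S\ge1-\eta\text{ on }[1,16].
\]
Let $\sigma$ equal $0$ on $(-\infty,\frac12]$, $S$ on $(\frac12,1)$, and $1$ on
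$[1,\infty)$.  Put $z_i=(a_l-t)/2^i$.  By telescoping,
\[
 \one[(a_l,l)>(a_j,j)]
 =\one[a_l\in I,\ (a_l,l)>(a_j,j)]
 +\sum_{i=0}^{\lceil\log_2m\rceil}\bigl(\sigma(z_i)-\sigma(z_i/2)\bigr).
\]
Every summand lies in $[0,1]$.  Expand the product in \eqref{eq:argmin}, and
consider one term $\prod_{l\ne j}\chi_l$.

\paragraph{A kernel for each summand.}
Let $e$ interpolate $\eta^{a-\min I}$ on $I$, and put $g_j=e^2+Z_I^2$.
Then $\eta^{2w}\le g_j(a_j)\le1$.  For each $l\ne j$ we choose polynomials
$g_l>0$ and $u_l$.  Writing $\gamma_l=g_l(a_l)/g_j(a_j)$, we ensure that every
input with $a_j\in I$ satisfies one of
\begin{equation}
 \text{(i) }\gamma_l\le2\eta\text{ and }|u_l(a_l)-\chi_l|\le2\eta,
 \qquad
 \text{(ii) }\chi_l=0\text{ and }|u_l(a_l)|\le2\eta(1+\gamma_l).
 \label{eq:cases}
\end{equation}

If $\chi_l$ is the indicator summand, take $u_l=1$ and
$g_l=\eta^{\pm1}e^2+\eta^{-1}Z_I^2$, with the plus sign exactly when $l>j$.
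Then $\gamma_l\le\eta$ if $\chi_l=1$, and $\gamma_l\ge1/\eta$ otherwise.

If $\chi_l=\sigma(z)-\sigma(z/2)$ with $z=z_i$, take
\[
 u_l=S(z)-S(z/2),\qquad g_l=\eta^{2w+1}\bigl(1+(z/2)^{2k_1}\bigr),
\]
where $k_1=O(w\log m)$ satisfies $k_1\ge k_0$ and $16^{k_1}\ge\eta^{-2w-2}$.
For $|z|\le2$, case~(i) holds.  For $2<|z|\le16$, we have $\chi_l=0$ and
$|u_l|\le2\eta$.  For $|z|>16$, we have $\chi_l=0$, and Chebyshev's inequality
gives $|u_l|\le2(|z|/8)^{k_0}\le2\eta\gamma_l$.

It follows from \eqref{eq:cases} that
\begin{equation}
 \frac{\prod_{l\ne j}u_l(a_l)}{(1+\sum_{l\ne j}\gamma_l)^N}
 =\prod_{l\ne j}\chi_l+O_N(\eta).
 \label{eq:product}
\end{equation}
This is immediate if every $l$ is in case~(i).  Otherwise $\prod_l\chi_l=0$,
and the left side has modulus at most
$\prod_{l\ne j}|u_l|/(1+\gamma_l)\le2\eta(1+2\eta)^{N-2}$.

\paragraph{Realizing the product.}
For each $b\in\bits^{[N]\setminus\{j\}}$, take a head with kernel $g_j$ at
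position $j$ and kernel $g_l+\epsilon b_lu_l$ at each position $l\ne j$.
These kernels are positive for small $\epsilon$.  Its scalar value is
$a_j\one[a_j\in I]\,g_j(a_j)^{N-1}$ at position $j$ and zero elsewhere.
Sum these heads with coefficients $(-1)^{|b|}/((N-1)!\,\epsilon^{N-1})$.
This is a mixed difference quotient.  As $\epsilon\to0$, it tends to
\[
 a_j\one[a_j\in I]\,
 \frac{g_j(a_j)^N\prod_{l\ne j}u_l(a_l)}{(\sum_lg_l(a_l))^N},
\]
which is $a_j\one[a_j\in I]$ times the left side of \eqref{eq:product}.

On a given input, only one interval contributes for each $j$.  The total
limiting error is therefore $O_N(m\eta\log^{N-1}m)=o(1)$.  Each interval uses
$H_0=N(2\lceil\log_2m\rceil+4)^{N-1}$ heads, whose kernels have degree
$O(w\log m)$.  If $H\ge H_0$, take $w=\lceil(m+1)/\lfloor H/H_0\rfloor\rceil$.
The logarithm of the rank is then $O(w\log^2m)=O_n((m/H)\log^nm)$.
If $H<H_0$, rank $2^m$ already meets the claimed bound.
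\end{proof}

\subsection{Denominators that change sign}
\label{app:signed}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
Let $a,b$ be the source overlaps and $s=a-b$.  Since
$\min(a,b)=a-\max(s,0)$ and one uniform head computes $a$, it remains to
approximate $\max(s,0)$ for integers $|s|\le m$.

Use the query features $(1,x)$, and the key features $(p,0)$, $(0,y_1)$, and
$(0,-y_2)$ at the three positions.  The denominator is $s+p$.  With a nonzero
value only at the self token, this head computes any multiple of $1/(s+p)$,
provided $p\notin\{-m,\ldots,m\}$.  As $\epsilon\to0$, the head
$\epsilon/(s-i+\epsilon)$ tends to $\one[s=i]$.  Also, finite differences in
$i$ of the $k+1$ heads $1/(1+\epsilon is)$, $i\in[k+1]$, give
$1,s,\ldots,s^k$ in the limit after rescaling.

Put $w=\lceil\sqrt{m\log m}\rceil$.  By Jackson's theorem, some polynomial $f$
of degree $O(m/w)$ is within $1/4$ of $\max\{-1,\min\{1,s/w\}\}$ on $[-m,m]$.
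With $S$ from Appendix~\ref{app:fixed-length}, the polynomial $s\,S(2f(s))$ has
degree $O((m/w)\log m)$.  It is within $1/m$ of $\max(s,0)$ for
$w\le|s|\le m$.  Correct each of the other $2w-1$ values of $s$ with one
indicator head.  The total number of heads is
$O(w+(m/w)\log m)=O(\sqrt{m\log m})$.
\end{proof}

\end{document}
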